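# Generalisation of Bit Stream Networks with Static Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Shawe-Taylor and Zhao showed that a network whose inputs and $W$ weights are all random bit streams has VC dimension $O(W\log W)$. We determine what happens when the signals are bit streams but the weights are ordinary real numbers. A single neuron with $n$ inputs then has VC dimension $\Theta(n^2)$. We next consider fully connected networks with at least one hidden layer, whose input and hidden widths $n_0,n_1,\dots$ are much larger than the logarithm of the network size. For threshold units the VC dimension is asymptotic to $\sum_k n_{k-1}n_k\min(n_0,\dots,n_{k-1})$, and so is the base 2 logarithm of the number of boolean functions computed. For sigmoid belief networks it is asymptotic to $\sum_k n_{k-1}^2n_k$, provided the last hidden width is small compared with the square of the preceding width. A superpolynomially small margin $\gamma$ caps the contribution of each weight at $\log_2(1/\gamma)$, and with this cap both formulae remain asymptotically exact.

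## 1 Introduction

In stochastic computing a number $x\in[0,1]$ is carried by a stream of independent bits of mean $x$. Shawe-Taylor and Zhao [17] studied networks that receive both their inputs and their $W$ weights in this form, and that classify by comparing the mean of the output stream with $1/2$. They bounded the VC dimension by $O(W\log W)$. This is the order known for threshold networks [4, 13], and is far below the upper bounds for sigmoidal networks [11]. Their result leaves open which feature of the model is responsible. Is it enough that the neurons communicate by random bits, or must the weights be random too?

We answer this by keeping the weights static. The resulting models are threshold networks driven by bit streams, and the sigmoid belief networks of Neal [14]. The VC dimension turns out to be polynomially larger, and already quadratic for one neuron. By comparison, the quadratic lower bound of Koiran and Sontag [12] for deterministic networks uses depth growing with $W$, and piecewise linear networks of depth $L$ have VC dimension only $O(WL\log W)$ [2]. Doron-Arad, Mehalel and Mossel [6] recently obtained exponential lower bounds for a logistic unit that is applied repeatedly to its own outputs. Our networks have no feedback or weight sharing.

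The main result, Theorem 13, gives the VC dimension with its leading constant for layered networks, under the width conditions stated in the abstract. It also gives the dependence on small margins. For threshold units the answer is the expression by which Baldi and Vershynin [1] estimated the logarithm of the number of boolean functions of a network. They obtained it up to constant factors in general, and asymptotically for one hidden layer. We show that the constant is 1 at every depth, and that on bit streams almost all of this information can be used for shattering.

The lower bound builds on Zuev's count of threshold functions [19], which uses Odlyzko's theorem [15] that the span of random sign vectors seldom contains further sign vectors. Shattering requires us to store arbitrary data, and to recover each bit at a test point fixed in advance. We do this by letting the random bits search for the stored vectors. The selection of one unit by an address is a form of the multiplexing in [1].

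## 2 Definitions and Basic Results

A *unit* with weights $w\in\mathbb R^p$ and bias $\theta\in\mathbb R$ receives bits $h\in\{0,1\}^p$ and forms the *net input* $s=\theta+w\cdot h$. A *threshold unit* outputs 1 if $s\ge0$ and 0 otherwise. A *logistic unit* outputs 1 with probability $\sigma(s)=1/(1+e^{-s})$ and 0 otherwise, using fresh randomness. A *network* is an acyclic arrangement of units of one of these types, with a single output. Its $W$ parameters are the weights and biases. Logarithms written $\log$ are to base 2, and all implied constants are absolute.

**Definition 1** *To present $x\in[0,1]^n$ to a network, set input $i$ to 1 with probability $x_i$, independently. Let $g(x)$ be the probability that the output is 1. For $0\le\gamma<1/2$, a set of points is $\gamma$-shattered if every labelling of it is realised by parameters giving $g>1/2+\gamma$ on the positive points and $g\le1/2-\gamma$ on the negative points. The largest size of such a set is $V_\gamma$.*

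Thus $V_0$ is the VC dimension. For threshold units $g$ is the real function of the circuit in the sense of [17], and is determined by its boolean function.

Our lower bounds use the following observation. If a symmetry of the probability space preserves an event $E$ and changes the sign of a random variable $S$, then
$$\Pr(S\ge0,\ E)=\tfrac12\Pr(E)+\tfrac12\Pr(S=0,\ E).\tag{1}$$
The output probability therefore detects whether a subset sum problem has a solution. A similar connection underlies the hardness of computing voting power [16].

**Theorem 2** *A single unit of either type with $n\ge5$ inputs has $V_0\ge\lfloor (n-1)/4\rfloor^2$.*

**Proof**: Let $p=\lfloor(n-1)/4\rfloor$. Given labels $Y\in\{0,1\}^{p\times p}$, put $a_r=\sum_i(1-Y_{ri})3^i$. Use $p$ pairs of inputs with weights $(3^i,-3^i)$, a further $p$ pairs with weights $(2a_r,-a_r)$, and one inhibitory input whose weight is negative enough to force output 0. The bias is $1/2$.

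The test point $(r,i)$ gives probabilities $(\frac12,\frac12)$ to every pair of the first kind except the $i$th. It gives $(\frac12,1)$ to the $r$th pair of the second kind, $\rho=4^{-p}/2$ to the inhibitory input, and 0 to all other inputs. Without inhibition the weighted sum is the symmetric random variable
$$S=\pm a_r+\sum_{j\ne i}c_j3^j,\qquad c_j\in\{-1,0,1\}.$$
Balanced ternary expansions are unique. Hence $\Pr(S=0)$ is zero if $Y_{ri}=0$, and is at least $4^{-p}$ if $Y_{ri}=1$. By (1), a threshold unit has $g=\frac12(1-\rho)(1+\Pr(S=0))$. This is strictly below $1/2$ in the first case and strictly above it in the second. The net input is never zero, so a logistic unit gives the same classification once all parameters are multiplied by a large number. ∎

Each input in this proof takes at most two probabilities. It can therefore be supplied, to any accuracy, by a logistic unit attached to one boolean input. So logistic networks with one hidden layer and $W=3n+1$ parameters have VC dimension $\Omega(W^2)$ even on boolean inputs. If their hidden units passed on the value $\sigma(s)$ in place of a sampled bit, the VC dimension would be $O(W\log W)$ [3].

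We now fix the notation for larger networks.

**Definition 3** *A layered network has $n_0$ inputs followed by layers of $n_1,\dots,n_L=1$ units, with all connections between adjacent layers and no others. Put $U=n_0+\dots+n_L$ and $\lambda=\log(1/\gamma)$, with $\lambda=\infty$ when $\gamma=0$. Define*
$$\mu_k=\begin{cases}\min\{\lambda,n_0,\dots,n_k\}&\text{for threshold units,}\\ \min\{\lambda,n_k\}&\text{for logistic units,}\end{cases}$$
$$\Sigma=\sum_{k=1}^{L-1}n_{k-1}n_k\,\mu_{k-1},\qquad \tau=\frac{\min\{\lambda,n_0,\dots,n_{L-1}\}}{\log U}.$$

## 3 Layered Networks with Static Weights

In this section $L\ge2$ and $\tau$ exceeds a suitable absolute constant. We show that almost every unit of hidden layer $k$ can store about $n_{k-1}\mu_{k-1}$ labels.

We call an input or the output of a unit a *line*. For $0\le k<L$ put
$$N_k=\lfloor(1-1/\log\tau)n_k\rfloor,\qquad D_k=\lfloor(1-1/\log\tau)\mu_k\rfloor,$$
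so that
$$\tfrac12\tau\log U\le D_k\le\min\{N_k,\lambda-4\}.\tag{2}$$
Layer $k$ will have $N_k$ *working* lines, of which $D_k$ are used at a time. Its other lines are *service* lines. We first describe one layer and omit the index $k$.

Let $2^\ell$ be the largest power of two not exceeding $D/\sqrt\tau$. Let $d$ be the largest multiple of $2^\ell$ not exceeding $(1-11/\log\tau)D$. The coordinates of a vector $y\in\{\pm1\}^D$ are called *roles*, and are divided into

- one sign role $y_*$;
- $a=\lceil\log D\rceil$ address roles;
- $2^{\ell+1}-1$ copying roles, forming vectors $z^\ell,\dots,z^0$ of lengths $2^\ell,\dots,1$;
- $d$ data roles, grouped into at most $2\sqrt\tau$ blocks of length $2^\ell$;
- the remaining $t$ padding roles.

By (2), $t\ge10D/\log\tau$.

Every role other than a data role is given one working line. The other $R=N-D+d$ working lines are *data lines*, numbered $1,\dots,R$, and they take the $d$ data roles cyclically.

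**Definition 4** *A window consists of all working lines that are not data lines, together with either the data lines $jd+1,\dots,jd+d$ for some $j\ge0$, or the last $d$ data lines. For a window $I$ and $y\in\{\pm1\}^D$, the vector $\xi(I,y)\in\{0,\pm1\}^N$ is zero outside $I$, and on each line of $I$ equals the entry of $y$ for that line's role. For every data line $r$ fix a window $I_r$ containing it. A cell is a pair $(r,i)$ of distinct data lines with $i\in I_r$.*

Each window contains every role exactly once. The number of cells is
$$R(d-1)=(1-O(1/\log\tau))ND.\tag{3}$$

Give the data roles distinct codes in $\{\pm1\}^a$, and let $\alpha(r)$ be the code of the role of line $r$. For a cell $(r,i)$, let $E_{r,i}$ be the set of $y$ satisfying the following conditions.

1. The address part of $y$ equals $y_*\alpha(r)$.
2. The vector $z^\ell$ equals the data block containing the role of $i$. Each $z^{j-1}$ equals the half of $z^j$ containing the copy of that role.
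3. $z^0=y_*$.

A setting of the non-copying roles extends to a point of $E_{r,i}$ exactly when its address is $y_*\alpha(r)$ and its entry for the role of $i$ is $y_*$. The extension is then unique. For uniform $y$ the probability of $E_{r,i}$ is $2^{-a-2^{\ell+1}}$, the same for every cell.

Equality of two sign vectors $A,B$ is the single equation $\sum_j2^j(A_j-B_j)=0$. Hence there is one list of $O(\sqrt\tau+\log U)$ homogeneous integer linear equations in $y$ such that each $E_{r,i}$ is defined by a sublist.

**Proposition 5** *For every labelling of the cells by $\pm1$ there is $w\in\mathbb Z^N$ with the following property. For each cell $(r,i)$, the equation $w\cdot\xi(I_r,y)=0$ has two solutions in $E_{r,i}$ if the label is $+1$, and none otherwise.*

**Proof**: Form an $R\times R$ matrix $Y$ with the labels in the cells and zeros in the other off-diagonal positions. Choose the diagonal entries from $\{\pm1\}$ in order. The $r$th leading principal minor is an affine function of $Y_{rr}$ whose slope is the preceding minor, so all these minors can be kept nonzero. Thus $Y$ is invertible.

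Call a row vector $c\in\mathbb R^R$ *spurious* if it has at least two nonzero entries and $cY$ is the data part of some $\xi(I,y)$. We claim that there is $\Pi\in\{\pm1\}^{R\times t}$ with
$$c\Pi\notin\{\pm1\}^t\quad\text{for every spurious }c.\tag{4}$$

Choose $\Pi$ uniformly at random, and suppose $c$ has $s$ nonzero entries. By the Littlewood–Offord inequality of Erdős [8], the product of $c$ with a uniform sign vector takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}$. So it lies in $\{\pm1\}$ with probability at most $2/\sqrt s$, and at most $3/4$ if $s\ge3$. For $s=2$ the probability is at most $1/2$, since the sum and difference of two nonzero numbers have different moduli.

An $s$-dimensional subspace contains at most $3^s$ vectors with entries in $\{0,\pm1\}$. Hence at most $\binom Rs3^s\le(3U)^s$ spurious vectors have $s$ nonzero entries. There are also at most $U2^d$ spurious vectors altogether. Treating $s\le\sqrt\tau$ and $s>\sqrt\tau$ separately, we find that (4) fails with probability at most
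$$2(3U)^{\sqrt\tau}(3/4)^t+U2^d(2\tau^{-1/4})^t.$$
For large $\tau$ the first term is below $1/2$, because $t\ge5\tau\log U/\log\tau$. The second is at most $U2^d\tau^{-t/5}\le U2^{-D}<1/2$. This proves the claim.

Give the copying lines weight zero and omit them from all vectors. Let $v_r$ have entry 1 on the sign line, $\alpha(r)$ on the address lines, row $r$ of $\Pi$ on the padding lines, and row $r$ of $Y$ on the data lines. If $\xi(I,y)=\sum_rc_rv_r$, then (4) forces $c$ to have a single nonzero entry, and the sign line shows that this entry is $\pm1$.

So the only vectors $\xi(I,y)$ in the span of the $v_r$ are the $\pm v_r$. A rational vector space is not a finite union of proper subspaces. We can therefore choose an integer vector $w$ that is orthogonal to every $v_r$ and to no $\xi(I,y)$ other than the $\pm v_r$.

Now suppose $y\in E_{r,i}$ and $\xi(I_r,y)=\pm v_{r'}$. Comparing supports gives $I_{r'}=I_r$. Comparing addresses shows that $r'$ and $r$ have the same role, so $r'=r$. Finally, each of $v_r$ and $-v_r$ extends to a point of $E_{r,i}$ precisely when $Y_{ri}=1$, and does so uniquely. ∎

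We now build these memories into a network. To obtain the constant 1, the units that store labels must also supply the random bits with which the next layer is read.

**Theorem 6** *For either type of unit, if $L\ge2$ and $\tau$ is sufficiently large, then $V_\gamma\ge(1-O(1/\log\tau))\Sigma$. For logistic units the same bound holds on boolean inputs if the term $k=1$ is omitted from $\Sigma$.*

**Proof**: In the logistic case we first use idealised units, which output 1 if $s>0$, output 0 if $s<0$, and toss a fair coin if $s=0$. These are limits of logistic units under scaling, and they can compute every boolean threshold function.

*Test points.* There is one test point for each tuple $(\kappa,u,r,i)$, where $1\le\kappa<L$, $u$ is a working unit of layer $\kappa$, and $(r,i)$ is a cell of layer $\kappa-1$. By (3) there are as many as required. Given a labelling, let $w_u$ be the vector that Proposition 5 provides for the labels belonging to $u$. Only the network parameters, and not the test points, will depend on the labelling.

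Each layer has a service line $\phi_I$, called a flag, for each of its windows. The layer *displays* $I$ if the working lines in $I$ carry independent fair bits, the other working lines carry 0, and $\phi_I$ is the only flag equal to 1. It is *silent* if all its working lines and flags are 0.

Writing $h_i$ for the bit on working line $i$, put
$$\xi_i=2h_i-\sum_{I\ni i}\phi_I,\qquad y_j=\sum_{i\text{ of role }j}\xi_i.$$
These are linear functions of the lines, and so are available to the next layer. In a silent layer they vanish. In a layer displaying $I$, the vector $y$ is uniform on $\{\pm1\}^D$ and $\xi=\xi(I,y)$.

At the test point $(\kappa,u,r,i)$ we shall make layer $\kappa-1$ display $I_r$. All earlier layers will display their first window in the threshold case, and will be silent in the logistic case. We choose the input probabilities so that layer 0 behaves in this way.

*Service lines.* We need a way to suppress units. Suppose units carry tags in $\{0,1\}^b$. Provide $2b$ veto bits, one for each position and value, and let each unit listen to the $b$ bits matching its tag. By setting these bits we can veto exactly the units whose tags lie outside a prescribed subcube.

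We use two such systems, each with $b=O(\log U)$. In the first, the working units of a layer have distinct tags, so all but one can be vetoed. For the second, cut the data lines into consecutive pieces at the ends of the windows, and tag successive pieces by a Gray code. The data lines of a window form one piece or two adjacent pieces, so their tags form a subcube. Hence exactly the data lines outside any chosen window can be vetoed.

The test point supplies a *test word*, which service units copy from layer to layer. It contains

- the binary expansions of $\kappa$ and of the number of the window $I_r$, counting windows from 0;
- veto bits of the first system selecting $u$, and of the second selecting $I_r$;
- one selection bit for each equation, marking those that define $E_{r,i}$;
- in the threshold case only, a fair bit $\zeta$ and a bit of mean $\rho_\kappa$, which is specified below.

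For $1\le k<L$, layer $k-1$ also has the following service lines, where brackets denote truth values:

- $F=[\kappa=k]$ and, in the threshold case, $Z=F\zeta$;
- the veto bits of the first system multiplied by $[\kappa=k]$;
- the veto bits of the second system multiplied by $[\kappa=k+1]$;
- one further veto line $[\kappa>k+1]$.

These are the veto lines to which layer $k$ listens. In the logistic case all its working units listen to the last one. In the threshold case only those outside the first window do so.

Each of these lines, and each flag, is a threshold function of the test word, being a conjunction of literals or a comparison. In particular, in the threshold case the first flag of layer $k$ is $[\,U(\kappa-k-1)\ge\text{number of }I_r\,]$. In a hidden layer these lines are computed from the preceding copy of the test word. In layer 0 they are supplied as inputs, with $Z$ an independent fair bit when $\kappa=1$.

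*Working units.* Let $M$ exceed $|w_v\cdot\xi(I,y)|+1$ for all $v,I,y$. For a working unit $v$ of layer $k$, let $j(v)$ be its role and let $\nu_v$ be the number of active veto lines to which it listens. With $\xi,y,F,Z$ taken from layer $k-1$, give it the net input
$$s_v=\begin{cases}w_v\cdot\xi+\frac12F+M\,(y_{j(v)}-2Z+F)-4M\nu_v&\text{(threshold)},\\[2pt] w_v\cdot\xi+\frac12F-4M\nu_v&\text{(logistic)}.\end{cases}$$
Here roles are numbered from 1 in each layer. The first line makes sense because $D_k\le D_{k-1}$ in the threshold case.

If layer $k-1$ is silent or displays a window, every vetoed unit outputs 0. Now let $k<\kappa$, so that $F=Z=0$. An unvetoed threshold unit copies the bit of role $j(v)$. An unvetoed logistic unit occurs only when $k=\kappa-1$. Its preceding layer is then silent, so $s_v=0$ and it tosses a fair coin. By induction, layers $0,\dots,\kappa-1$ behave as planned.

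In layer $\kappa$ all working units except $u$ output 0. The unit $u$ outputs 1 exactly when the integer $S=s_u-\frac12$ is nonnegative.

In the logistic case $S=w_u\cdot\xi(I_r,y)$. In the threshold case $S$ has the additional term $M(y_{j(u)}-\zeta')$, where $\zeta'=2Z-1$ is an independent fair sign, and $S=0$ requires both terms to vanish. In either case, negating all the random signs negates $S$ and preserves $E_{r,i}$. Put $\pi_\kappa=\frac12\Pr(E_{r,i})$. By (1) and Proposition 5,
$$P:=\Pr(u\text{ outputs }1,\ E_{r,i})\quad\begin{cases}=\pi_\kappa&\text{for a negative label},\\ \ge\pi_\kappa+2^{-D-1}&\text{for a positive label},\end{cases}\tag{5}$$
where $D=D_{\kappa-1}$.

*The output.* For each equation $\Lambda(y)=0$ of layer $k-1$, with selection bit $\beta$, place two *checking* units in layer $k$. They compute $[\,\pm\Lambda(y)+M'(1-\beta)\ge0\,]$ for a large $M'$. One more checking unit copies $F$. All checking units of layer $k$ output 1 exactly when $\kappa=k$ and $E_{r,i}$ occurs.

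Layer $k$ also has a unit $c_k$, which outputs 0 unless $\kappa=k$, and then outputs an independent bit of mean $\rho_k$. In the threshold case it is the conjunction of $F$ with the bit provided in the test word. In the logistic case it is the limit, as $B\to\infty$, of a unit with net input $\sigma^{-1}(\rho_k)-B(1-F)$.

Put $o_1=0$. For $1\le k<L$ let one unit of layer $k+1$ compute
$$o_{k+1}=o_k\vee c_k\vee\big(\text{all checking units and some working unit of layer }k\text{ output }1\big).$$
This is a threshold function. Indeed, with $q$ checking outputs $\chi_j$ and working outputs $h_v$, it is the condition
$$\sum_vh_v+N_k\Big(\sum_j\chi_j-q\Big)+(N_kq+1)(o_k+c_k)\ge1.$$

The network outputs $o_L$, so $g=\rho_\kappa+(1-\rho_\kappa)P$. Choose $\rho_\kappa\in(0,\frac12)$ so that this expression equals $1/2$ at $P=\pi_\kappa+2^{-D-2}$. By (5), every test point is classified correctly, with $|g-\frac12|\ge2^{-D-3}$. This exceeds $\gamma$ by (2). As the inequality is strict, it persists when the idealised units are replaced by logistic units with sufficiently large parameters.

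Layer $k$ uses $O(\sqrt\tau+\log U+n_k/D_k)=O(n_k/\sqrt\tau)$ service lines, and these fit into the $n_k-N_k$ available. Unused lines are given outgoing weights zero. Finally, in the logistic case all test points with $\kappa\ge2$ are boolean. ∎

## 4 VC Dimension and Sample Sizes

For the upper bounds we quote two counting results. The use of the second to bound VC dimension follows Goldberg and Jerrum [9].

**Proposition 7** *[5] Affine threshold functions induce at most $2\sum_{j=0}^{p}\binom{K-1}{j}\le2K^p$ dichotomies of $K$ points of $\mathbb R^p$.*

**Proposition 8** *[18] Given $m\ge W$ real polynomials of degree at most $\Delta$ in $W$ variables, the set on which none vanishes has at most $2(4e\Delta m/W)^W$ connected components.*

Applied directly, Proposition 8 would charge every weight for the largest fan-in in the network. A change of variables avoids this loss.

**Proposition 9** *In any logistic network with $W\ge2$ parameters and fan-ins $p_u$,*
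$$V_0\le\sum_up_u^2+O(W\log W).$$
*On boolean inputs, units fed only by network inputs may be omitted from the sum.*

**Proof**: Let $m$ points be shattered, and fix $2^m$ networks realising the labellings. For small $\eta>0$, the numbers $g(x)-\frac12-\eta$ are nonzero and take all $2^m$ sign patterns.

Use the exponentials $t_1,\dots,t_W$ of the parameters as variables. For a unit $u$ receiving the pattern $h$, the quantity $e^s$ is a multilinear monomial $X_{u,h}$ in the variables of $u$. The unit outputs $b\in\{0,1\}$ with probability $X_{u,h}^b/(1+X_{u,h})$.

Expand $g(x)$ over the states of all lines, and multiply $g(x)-\frac12-\eta$ by the positive quantity $\prod_u\prod_h(1+X_{u,h})$. The result is a polynomial of degree at most $\Delta_i=2^{p_u}$ in each variable $t_i$ of $u$. If $x$ is boolean and $u$ is fed only by inputs, just one pattern $h$ is needed, and we may take $\Delta_i=1$.

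Let $\Delta=\max_i\Delta_i$ and $q_i=\Delta/\Delta_i$. Let $A$ exceed all values of the $t_i$ in the chosen networks. Substitute $t_i=A\,T_{q_i}(z_i)$, where $T_q$ is the Chebyshev polynomial of degree $q$, and adjoin the $W$ polynomials $1-T_{q_i}(z_i)^2$. This gives $m+W$ polynomials of degree at most $W\Delta$.

The polynomial $T_q$ maps each of $q$ intervals onto $(-1,1)$, and these intervals are separated by zeros of $1-T_q^2$. So each chosen network has $\prod_iq_i$ preimages. Any two of all these preimages are separated, either by an adjoined polynomial or by a change of sign pattern. Proposition 8 gives
$$2^m\prod_iq_i\le2\big(4e\Delta(m+W)\big)^W,$$
that is,
$$m\le1+\sum_i\log\Delta_i+W\log\big(4e(m+W)\big).$$
A unit contributes $p_u(p_u+1)$ to the sum, or 0 in the exceptional case. The sum is thus at most $W^2$, so $m=O(W^2)$, and the last term is $O(W\log W)$. ∎

To take the margin into account we use a standard sampling argument.

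**Proposition 10** *Given at most $2^m$ boolean-valued functions, $m$ distributions on their domain, and $0<\epsilon<1$, there is a set of at most $3m^2/\epsilon$ points with the following property. Any two of the functions that agree on the set disagree with probability at most $\epsilon$ under each distribution.*

**Proof**: Draw $\lceil2m/\epsilon\rceil$ points from each distribution. A pair that disagrees with probability above $\epsilon$ under some distribution agrees on the sample with probability at most $e^{-2m}$. There are fewer than $4^m$ pairs. ∎

**Theorem 11** *For every layered network of either type and every $0\le\gamma<1/2$,*
$$V_\gamma\le\sum_{k=1}^Ln_{k-1}n_k\,\mu_{k-1}+O(W\log U).$$

**Proof**: Fix $2^m$ networks that $\gamma$-shatter $m$ points.

*Threshold units.* Consider $K$ boolean inputs. Once the behaviour of the layers before $k$ on these inputs is fixed, layer $k$ receives at most $\min\{K,2^{n_0},\dots,2^{n_{k-1}}\}$ distinct patterns. By Proposition 7, the logarithm of the number of functions computed on the $K$ inputs is at most
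$$\sum_{k=1}^Ln_k\big(1+n_{k-1}\min\{\log K,n_0,\dots,n_{k-1}\}\big).\tag{6}$$
This is the counting argument of [1, 4]. Our networks have distinct boolean functions, so taking $K=2^{n_0}$ settles the case $\gamma=0$. It also shows that $m=O(U^3)$ for every $\gamma$.

If $\gamma>0$, any two of the networks disagree with probability above $\gamma$ at some test point. By Proposition 10 they are all distinct on some set of $K\le3m^2/\gamma$ boolean inputs. Then $\log K\le\lambda+O(\log U)$, and (6) gives the result.

*Logistic units.* Proposition 9 gives $m=O(U^3)$ and settles the case $\lambda\ge U$. Assume $\lambda<U$ and put $\epsilon=\gamma/(10U)$. Call a unit *narrow* if its fan-in $p$ is at most $\lambda$, and *wide* otherwise. We shall repeatedly discard some of the networks and alter the survivors slightly.

First let $B=\ln(1/\epsilon)$. Divide the real line into two outer half-lines and $O(U^2)$ intervals of length at most $1/U$ covering $[-B,B]$. For a narrow unit, record which part contains its net input at each of the $2^p$ patterns. The record is determined by an affine threshold dichotomy of the $O(2^pU^2)$ pairs consisting of a pattern and a dividing point. Hence there are at most $2^{p^2+O(p\log U)}$ records.

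For each narrow unit in turn, keep only the networks with the commonest record. On the half-lines replace $\sigma$ by 0 or 1. This alters $g$ by at most $\epsilon$ per unit. Since $|(\ln\sigma)'|\le1$ and $|(\ln(1-\sigma))'|\le1$, the conditional probabilities of either output of a narrow unit now agree within a factor $e^{1/U}$ among the survivors.

Next treat the wide units in order of layers. Suppose that those before $u$ have been made identical in all survivors, and choose one survivor as a reference. At each test point, the distribution of the pattern $h$ entering $u$ in any survivor is at most $e$ times its distribution in the reference.

The output of $u$ can be written $[\theta+w\cdot h\ge\eta]$, where $\eta$ is independent noise with distribution function $\sigma$. Apply Proposition 10 to the versions of $u$ and the $m$ reference distributions of $(h,\eta)$. By Proposition 7, and since $\lambda<p$, the versions have at most
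$$2(3m^2/\epsilon)^{p+1}\le2^{p\lambda+O(p\log U)}$$
behaviours on the resulting set. Keep the networks with the commonest behaviour, and replace their versions of $u$ by a single one of them. This alters $g$ at each test point by at most $e\epsilon$.

The survivors now differ only in their narrow units. The function $\sigma$ is analytic and bounded by 1 on the strip $|\operatorname{Im}s|\le1$. On each short interval we can therefore replace it by a Taylor polynomial of degree $O(\log(1/\epsilon))=O(U)$, with error at most $\epsilon/2$. The new values are still probabilities, because $\epsilon/2\le\sigma\le1-\epsilon/2$ on $[-B,B]$.

The total alteration of $g$ is at most $3U\epsilon<\gamma$. Hence the survivors give distinct strict sign patterns to the $m$ quantities $g(x)-\frac12$. These are now fixed polynomials of degree $O(U^2)$ in the parameters, so by Proposition 8 there are at most $2^{O(W\log U)}$ survivors. Accounting for the discarded networks gives
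$$m\le\sum_up_u\min\{p_u,\lambda\}+O(W\log U).\qquad∎$$

**Corollary 12** *A single unit of either type with $n$ inputs has VC dimension $\Theta(n^2)$. The largest VC dimension of a logistic network with $W$ parameters is $\Theta(W^2)$, and this order is attained with one hidden layer and boolean inputs.*

**Proof**: Combine Theorem 2 and the remark following it with Proposition 9 and Theorem 11. ∎

We can now state the main result.

**Theorem 13** *There are absolute constants $C$ and $\tau_0$ such that, for every layered network of either type and every margin $0\le\gamma<1/2$ with $L\ge2$ and $\tau\ge\tau_0$,*
$$\Big(1-\frac C{\log\tau}\Big)\Sigma\ \le\ V_\gamma\ \le\ \Big(1+\frac C\tau\Big)\Sigma+n_{L-1}\mu_{L-1}.$$
*Consequently, as $\tau\to\infty$, threshold networks satisfy*
$$V_\gamma\sim\sum_{k=1}^{L}n_{k-1}n_k\min\{\log(1/\gamma),\,n_0,\dots,n_{k-1}\},$$
*and logistic networks with $n_{L-1}=o(n_{L-2}^2)$ satisfy*
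$$V_\gamma\sim\sum_{k=1}^{L}n_{k-1}n_k\min\{\log(1/\gamma),\,n_{k-1}\}.$$

**Proof**: Each of $\mu_0,\dots,\mu_{L-1}$ is at least $\tau\log U$, so $W\log U=O(\Sigma/\tau)$. The inequalities now follow from Theorems 6 and 11.

It remains to compare $n_{L-1}\mu_{L-1}$ with the last term of $\Sigma$. Their ratio is $\mu_{L-1}/(n_{L-2}\mu_{L-2})$. For threshold units this is at most $1/n_{L-2}$. For logistic units it is at most $\max\{1/n_{L-2},\,n_{L-1}/n_{L-2}^2\}$. ∎

A class of VC dimension $V_0\ge2$ can be PAC learned to small error $\epsilon$, with small failure probability $\delta$, from $\Theta((V_0+\log(1/\delta))/\epsilon)$ examples, and this order is necessary [7, 10]. The case $\gamma=0$ of Theorem 13 therefore determines the sample sizes of these networks up to absolute constants.

**Corollary 14** *Let $\mathcal B$ be the set of boolean functions computed by a layered threshold network with $L\ge2$. If $\min\{n_0,\dots,n_{L-1}\}/\log U\to\infty$, then*
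$$\log|\mathcal B|\ \sim\ V_0\ \sim\ \sum_{k=1}^Ln_{k-1}n_k\min\{n_0,\dots,n_{k-1}\}.$$

**Proof**: The boolean function determines $g$, so $V_0\le\log|\mathcal B|$. Also $\log|\mathcal B|$ is at most (6) with $K=2^{n_0}$. Apply Theorem 13 with $\gamma=0$. ∎

So for these networks the elementary bound of the VC dimension by the logarithm of the number of hypotheses is asymptotically exact. A narrow layer limits the contribution of every later threshold layer. Logistic units escape this limit because they generate fresh random bits.

## 5 Comparison of the Models

Take $n$ inputs and a fixed number $H\ge2$ of hidden layers of width $n$, and let $n\to\infty$. The last row of the table follows from Theorem 6 and Proposition 9, and the two rows above it from Theorem 13.

| Units | Weights | Inputs | VC dimension |
|---|---|---|---|
| threshold | static | boolean | $O(n^2\log n)$ [4] |
| bit stream neurons | streams | streams | $O(n^2\log n)$ [17] |
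| threshold | static | streams | $(1+o(1))\,Hn^3$ |
| logistic | static | streams | $(1+o(1))\,Hn^3$ |
| logistic | static | boolean | $(1+o(1))\,(H-1)n^3$ |

With the same wiring, static weights raise the distribution-free sample size above that of the networks in [17] by a factor $\Omega(n/\log n)$, for fixed $\delta$. The small sample sizes found there thus depend on the weights being sampled.

The full gap requires exponentially small margins, which take exponentially long streams to resolve. For inverse polynomial margins Theorem 11 gives $V_\gamma=O(W\log U)$, and Theorem 13 describes the growth for superpolynomially small margins. Our results give no new bound for deterministic sigmoidal networks. The leading constant for a single neuron also remains open, and our bounds place it between $1/16$ and $1$.
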